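# The expected number of pivot steps of the *SLSPP*-algorithm in a randomly perturbed economy with linear production technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *SLSPP*-algorithm of Kremers and Talman approximates an equilibrium in an economy with linear production technologies by solving linear stationary point problems. Under nondegeneracy each of these takes finitely many pivot steps. We bound the expected number of steps when the normalized data of one such problem are slightly perturbed. The excess demand and the profits of the activities are shifted by independent random amounts whose log-densities are $1/\sigma$-Lipschitz, $\sigma\le1$, and the point of linearization is fixed in advance. With $n+1$ commodities, the expected number of steps after the initial linear program is at most $1+64(n+1)^2\sigma^{-2}(4/\sigma)^r$, where $r$ is the number of positive eigenvalues of the symmetric part of the Jacobian along the price simplex. The bound does not depend on the number of activities. It is polynomial if the law of demand holds, and also if there is a bounded number of utility maximizing consumers. We show that the exponent of $1/\sigma$ has to grow linearly with $r$.

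## 1 Introduction

This paper is concerned with the number of pivot steps needed to solve a linearized equilibrium problem. Mathiesen [16] and Eaves [8] approximate an equilibrium in an economy with linear production technologies by solving linear complementarity problems. In Kremers and Talman [14] these are replaced by a sequence of linear stationary point problems (*SLSPP*) on the polytope of prices at which no activity is profitable. Each problem is solved by following a piecewise linear path, using ideas of Kamiya and Talman [10]. The main result of [14], Theorem 5.1 with the argument following it, is that under nondegeneracy this path reaches a solution in finitely many steps. The only bound given by that argument is the number of faces of the polytope.

In the worst case complementary pivoting can be slow even for positive definite problems, see Fathi [9]. For linear programming, Spielman and Teng [19] showed that a simplex method needs only polynomially many steps in expectation when arbitrary data are slightly perturbed. Such *smoothed* bounds were sharpened in [7] and [4], and related perturbation models are studied in [13] and [3]. There are also smoothed bounds for low-rank quasi-concave minimization [12] and for the Lasso path [15]. All these results concern optimization problems.

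For equilibrium problems the known results are weaker. Chen, Deng and Teng [5] prove that bimatrix games have no algorithm of polynomial smoothed complexity, unless all problems in PPAD can be solved in randomized polynomial time. Attias et al. [2] obtain smoothed bounds for variational inequalities on a ball, also for a homotopy method, but these are exponential in the dimension. We know of no polynomial smoothed bound for complementary pivoting on general monotone linear stationary point problems.

We prove such a bound for the algorithm of [14], as a special case of a bound which needs no monotonicity. For normalized data and perturbations of scale $\sigma\le1$, as specified in Section 2, the expected number of pivot steps on the path is at most

$$1+64\,\frac{(n+1)^2}{\sigma^2}\prod_{i=1}^r\Big(1+\frac{3\mu_i}{\sigma}\Big). \tag{1.1}$$

Here $n+1$ is the number of commodities, and $\mu_1,\dots,\mu_r$ are the positive eigenvalues of the symmetric part of the Jacobian of excess demand along the price simplex. The number of activities does not appear. If demand comes from utility maximization, $r$ is at most the number of consumers.

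Section 2 describes the economy and its perturbation, and Section 3 the path of the algorithm. In Section 4 we prove (1.1). Section 5 gives its consequences, including a version for Gaussian perturbations, and a lower bound. In Section 6 we compare the results with earlier work. A matrix inequality is proved in the appendix.

## 2 The perturbed economy

There are $n+1\ge2$ commodities and $l\ge0$ activities $a^1,\dots,a^l\in\Re^{n+1}$, which form the columns of a matrix $A$. Let $e$ be the vector of ones, $S^n$ the unit simplex, and $S^n_A=\{p\in S^n\mid p^\top A\le0\}$. Norms are Euclidean norms and the corresponding operator norms. We fix a price vector $p^k\in S^n$.

**Assumption 2.1** *The excess demand function $z$ is homogeneous of degree zero, satisfies Walras' law $p^\top z(p)=0$, and is differentiable at $p^k$.*

A point $p\in S^n_A$ is a *stationary point* of $z$ if $(q-p)^\top z(p)\le0$ for all $q\in S_A^n$. By Theorem 3.1 of [14] these points are the equilibrium prices. The problem $LSPP_k$ is to find a stationary point on $S^n_A$ of the linearization

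$$z^k(p)=z(p^k)+\nabla z(p^k)(p-p^k).$$

Multiples of $e$ in $z^k$ play no role in this problem. We therefore work in the $n$-dimensional space $V=e^\perp$, with orthogonal projection $\Pi$. We represent $p$ by $x=\Pi p$ and put

$$x^0=\Pi p^k,\qquad c=\Pi z(p^k),\qquad M=\Pi\nabla z(p^k)|_V .$$

Then $\Pi z^k(p)=c+M(x-x^0)$. The simplex $\Delta=\Pi S^n$ lies in the unit ball and has diameter $\sqrt2$. The set $S_A^n$ becomes

$$P=\{x\in V\mid \alpha_j^\top x\le b_j,\ j=1,\dots,l+n+1\}.$$

For $j\le l$ we have $\alpha_j=\Pi a^j$ and $b_j=-e^\top a^j/(n+1)$. The last $n+1$ inequalities define $\Delta$ and are called the *sign constraints*.

Multiplying $z$ or an activity by a positive number changes neither the solutions nor the path described below. The next assumption thus only fixes the units in which perturbations are measured.

**Assumption 2.2** *$\|M\|\le1$, and $\|\alpha_j\|\le1$ for $j=1,\dots,l$.*

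**Definition 2.1** *A positive function $g$ on a Euclidean space is $\sigma$-regular if $|\ln g(u)-\ln g(u')|\le\|u-u'\|/\sigma$ for all $u$ and $u'$.*

An example is the Laplace density, which is proportional to $\exp(-\|u\|/\sigma)$.

**Assumption 2.3** *The economy arises from fixed data $\bar z,\bar a^1,\dots,\bar a^l$ by*

$$z(p)=\bar z(p)+\xi-\frac{p^\top\xi}{p^\top e}\,e,\qquad a^j=\bar a^j-\zeta_je .$$

*The random vector $\xi\in V$ and the random numbers $\zeta_1,\dots,\zeta_l$ are independent and have $\sigma$-regular densities, where $0<\sigma\le1$. The point $p^k$ does not depend on them.*

The term added to $\bar z$ is the excess demand of one more consumer, who has a random endowment and consumes all commodities in equal amounts. The perturbation adds $\xi$ to $c$ and $\zeta_j$ to $b_j$. It leaves $M$, the vectors $\alpha_j$ and the sign constraints unchanged. We write $\rho$ for the density of $c$, and $b=(b_1,\dots,b_l)$.

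Let $\mu_1,\dots,\mu_r$ be the positive eigenvalues of $\frac12(M+M^\top)$, counted with multiplicity, and let

$$D=\prod_{i=1}^r(1+3\mu_i/\sigma).$$

Since $\mu_i\le1$ we have $D\le(4/\sigma)^r$.

**Property 2.1** *i) If $\bar z$ satisfies the law of demand, $(p-q)^\top(\bar z(p)-\bar z(q))\le0$ on $S^n$, then $r=0$.*

*ii) Let $\bar z$ be the total excess demand of $m$ utility maximizing consumers who spend the value of their endowments and whose demands are differentiable in prices and income. Then $r\le m$.*

**Proof:** In case i), $v^\top Mv\le0$ for all $v\in V$. In case ii), let $z^h$ be the excess demand of consumer $h$. By the Slutsky equation, $\nabla z^h(p^k)$ is a negative semidefinite matrix minus a matrix of the form $u^hz^h(p^k)^\top$. Hence $v^\top Mv\le0$ for every $v\in V$ orthogonal to the $m$ vectors $z^h(p^k)$. □

## 3 The path of the algorithm

We say that $b$ is in *general position* if at every point of $V$ the constraints holding with equality have linearly independent normals. This is almost surely so whenever $b$ has a density. Indeed, a dependence involving an activity imposes a nontrivial linear equation on $b$. The only dependence among the sign constraints involves all of them, and they cannot all hold with equality.

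From now on $I$ denotes a set of constraints with independent normals. Let

$$F_I=\{x\in P\mid\alpha_i^\top x=b_i,\ i\in I\},\qquad N_I=\operatorname{cone}\{\alpha_i\mid i\in I\},$$

and let $T_I$ be the orthogonal complement of $N_I$ in $V$. In general position a nonempty $F_I$ is a face of dimension $n-|I|$, with direction space $T_I$ and normal cone $N_I$. For a linear map $B$ on $V$, let $B_I$ be the restriction of $B$ to $T_I$ followed by the orthogonal projection onto $T_I$.

The algorithm of [14] generates prices $p=(1-\lambda)p^k+\lambda q$ such that $q$ lies in a face of $S^n_A$ and $z^k(p)$ lies in the normal cone of that face. With $x=\Pi q$ these conditions say that, for some $I$,

$$(x,y,\lambda)\in C_I:=F_I\times N_I\times[0,1],\qquad \Psi(x,y,\lambda):=y-\lambda M(x-x^0)=c. \tag{3.1}$$

The algorithm first solves the linear program $\max\{c^\top x\mid x\in P\}$, which gives the solution with $\lambda=0$. It then makes one pivot step for each cell $C_I$ that it traverses.

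The cells $C_I$ and $C_{I\cup\{j\}}$ meet in the *wall*

$$W_{I,j}=F_{I\cup\{j\}}\times N_I\times[0,1].$$

Let $X$ be the total number of solutions of $\Psi=c$ on all walls.

**Lemma 3.1** *Let $b$ be in general position and $P\ne\emptyset$. For almost every $c$, the solutions of (3.1) contain a path from the unique solution with $\lambda=0$ to a solution with $\lambda=1$, where $x$ solves $LSPP_k$. The path traverses at most $1+X$ cells, each of them once. Within a cell, $x$ is constant or moves in one direction along a line.*

**Proof:** Each nonempty cell is a polyhedron of dimension $n+1$. Its facets are walls and the two facets $\lambda=0$ and $\lambda=1$. A relative interior point of a wall lies in exactly two cells.

By Sard's theorem, almost every $c$ is a regular value of $\Psi$ on every cell and every facet, and is not attained on a face of dimension below $n$. The solutions in a cell are bounded, since $y=c+\lambda M(x-x^0)$. They therefore form a compact one-dimensional manifold whose boundary consists of the solutions on the facets.

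For almost every $c$ there is exactly one solution with $\lambda=0$, and its face $F_I$ is a vertex. The path starting there can end only at $\lambda=1$. At that point $c+M(x-x^0)\in N_I$ and $x\in F_I$, so $x$ is stationary.

In the variables $(\lambda x,y,\lambda)$ the solutions in a cell form a convex set. These variables determine $x$, because $\lambda=0$ occurs only if $F_I$ is a vertex. Hence the solutions in a cell form a single line segment in these variables, which gives the remaining assertions. □

Let $\tau$ be the number of cells traversed, with $\tau=0$ if $P$ is empty. In [14] it is assumed that $p^k\in S^n_A$, and there is an additional rule to stop as soon as the current face contains $p^k$. So that algorithm makes at most $\tau$ pivot steps. Lemma 3.1 shows that the path can also be followed when $p^k\notin S_A^n$, and our bounds include this case.

## 4 The expected number of pivot steps

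We first bound the expectation of $X$ by a weighted sum of the perimeters of the faces of $P$. Next we bound the corresponding sum of volumes, for every $P$. Finally we show that on average the perimeters are not much larger than the volumes.

For a linear map $B$ on a space of dimension $d\ge1$, let $\nu(B)=\|\operatorname{adj}B\|$. This is the product of the $d-1$ largest singular values of $B$, and it equals one if $d=1$. Integrals over a polyhedron refer to Lebesgue measure of its own dimension, which for a point is the unit mass. For $\lambda\in[0,1]$ and $|I|<n$ define

$$\varphi_I(x)=\nu(\lambda M_I)\int_{N_I}\rho\big(y-\lambda M(x-x^0)\big)\,dy .$$

The integral is finite because $\rho$ is integrable and $\sigma$-regular. The function $\varphi_I$ does not depend on $b$. As $\|M\|\le1$, it is either identically zero or $\sigma$-regular. Put

$$\operatorname{Vol}_\lambda(b)=\sum_{|I|<n}\int_{F_I}\varphi_I,\qquad \operatorname{Per}_\lambda(b)=\sum_{|I|<n}\ \sum_{j\notin I}\int_{F_{I\cup\{j\}}}\varphi_I ,$$

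where only index sets with independent normals are included. Assumptions 2.1–2.3 are in force throughout this section.

**Lemma 4.1** *For every $b$ in general position, $\mathbb E[X\mid b]\le\sqrt2\int_0^1\operatorname{Per}_\lambda(b)\,d\lambda$.*

**Proof:** A nonempty wall $W_{I,j}$ has dimension $n$. By the area formula, the expected number of solutions on it is

$$\int_{W_{I,j}}|\det\nabla\Psi|\;\rho(\Psi),$$

where the derivative is taken along the wall. Let $d=\dim T_I$ and let $t_1,\dots,t_{d-1}$ be an orthonormal basis of $T_{I\cup\{j\}}$. The columns of $\nabla\Psi$ are an orthonormal basis of the span of $N_I$, the vectors $-\lambda Mt_i$, and the vector $-M(x-x^0)$.

Hence $|\det\nabla\Psi|$ is the volume spanned by the projections of the last $d$ vectors onto $T_I$. The vectors $\lambda M_It_i$ span a $(d-1)$-dimensional volume of at most $\nu(\lambda M_I)$, and $\|M(x-x^0)\|\le\sqrt2$. Summing over the walls proves the lemma. □

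**Lemma 4.2** *For every $b$ in general position and every $\lambda\in[0,1]$, $\operatorname{Vol}_\lambda(b)\le9D/\sigma$.*

**Proof:** Let $Q$ be the positive part of the symmetric map $\frac\lambda2(M+M^\top)$, and put $K=2Q-\lambda M$. Then

$$x^\top Kx\ge x^\top Qx\ge0\quad\text{for all }x\in V,$$

and the same holds for $K_I$ and $Q_I$ on $T_I$. Since $-\lambda M_I=K_I-2Q_I$, Lemma A.1 of the appendix gives

$$\nu(\lambda M_I)\le\frac3\sigma\,|\det(K_I+\sigma\,\mathrm{Id})|. \tag{4.1}$$

Consider the map $\Theta(x,y)=y+Kx+\sigma x$ on the union of the sets $F_I\times N_I$. Two points $(x,y)$ and $(x',y')$ of this union satisfy $(y-y')^\top(x-x')\ge0$, so

$$\big(\Theta(x,y)-\Theta(x',y')\big)^\top(x-x')\ge\sigma\|x-x'\|^2.$$

Therefore $\Theta$ is injective. The sets $F_I\times N_I$ have disjoint relative interiors, and on each of them the Jacobian of $\Theta$ is $|\det(K_I+\sigma\,\mathrm{Id})|$.

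For $x\in\Delta$ the vector $2Qx-\lambda Mx^0$ lies in a fixed $r$-dimensional box $Z$. Its edges are parallel to eigenvectors of $Q$ and have lengths at most $2\sqrt2\mu_i\le3\mu_i$. Let $\rho^*(u)=\max_{v\in Z}\rho(u-v)$. We have

$$y-\lambda M(x-x^0)=\Theta(x,y)-(2Qx-\lambda Mx^0)-\sigma x$$

and $\|\sigma x\|\le\sigma$. As $\exp(1)<3$, it follows that

$$\rho\big(y-\lambda M(x-x^0)\big)\le3\rho^*(\Theta(x,y)).$$

Together with (4.1), the change of variables $u=\Theta(x,y)$ yields

$$\operatorname{Vol}_\lambda(b)\le\frac9\sigma\int_V\rho^*(u)\,du .$$

It remains to show that $\int\rho^*\le D$. If $g$ is $\sigma$-regular and $v$ is a unit vector, then

$$g_1(u):=\max_{0\le t\le L}g(u-tv)\le g(u)+\frac1\sigma\int_0^Lg(u-tv)\,dt .$$

So $\int g_1\le(1+L/\sigma)\int g$, and $g_1$ is again $\sigma$-regular. Applying this once for each edge direction of $Z$ gives the claim. □

**Lemma 4.3** *For every $\lambda\in[0,1]$, $\mathbb E\operatorname{Per}_\lambda(b)\le45(n+1)^2D/\sigma^2$.*

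**Proof:** For $j\le l$ let $f_j$ be the density of $b_j$, let $s_j(t)=\Pr(b_j>t)$, and let $h_j=f_j/s_j$. Regularity of $f_j$ gives $s_j\ge\sigma f_j$ and $1-s_j\ge\sigma f_j$. Hence $h_j\le1/\sigma$, the function $\ln h_j$ is $2/\sigma$-Lipschitz, and

$$h_j=f_j+h_j(1-s_j)\le\frac2\sigma(1-s_j)\le-\frac2\sigma\ln s_j .$$

With $H(x)=-\sum_{j\le l}\ln s_j(\alpha_j^\top x)$ we obtain

$$\|\nabla H(x)\|\le\sum_{j\le l}h_j(\alpha_j^\top x)\le\frac2\sigma H(x). \tag{4.2}$$

*Step 1: integrals over a random face.* Let $I'$ be the set of activities in $I$, and let $G_I$ be the face of $\Delta$ defined by the sign constraints in $I$. Project the vectors $\alpha_i$, $i\in I'$, onto the direction space of $G_I$. Let $J_I$ be the volume of the parallelepiped spanned by the projections, with $J_I=1$ if $I'=\emptyset$. For continuous $\varphi\ge0$ we claim that

$$\mathbb E\int_{F_I}\varphi=J_I\int_{G_I}\varphi(x)\prod_{i\in I'}h_i(\alpha_i^\top x)\,\exp(-H(x))\,dx. \tag{4.3}$$

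Taking the expectation over the $b_j$ with $j\notin I'$ gives the integral of $\varphi\prod_{j\le l,\,j\notin I'}s_j(\alpha_j^\top x)$ over the slice $\{x\in G_I\mid\alpha_i^\top x=b_i,\ i\in I'\}$. We then integrate over the $b_i$, $i\in I'$, by the coarea formula for a linear map, and use $f_i=h_is_i$. This proves (4.3). The derivation needs only independence and positive densities.

Define

$$g_I(x)=J_I\,\varphi_I(x)\prod_{i\in I'}h_i(\alpha_i^\top x)\,\exp(-H(x)),$$

and put

$$\Sigma_0=\sum_{|I|<n}\int_{G_I}g_I,\qquad\Sigma_1=\sum_{|I|<n}\int_{G_I}g_IH .$$

By (4.3) and Lemma 4.2, $\Sigma_0=\mathbb E\operatorname{Vol}_\lambda(b)\le9D/\sigma$.

*Step 2: a bound on $\Sigma_1$.* Let $\theta=n/(n+1)$, and let $\tilde b_1,\dots,\tilde b_l$ be independent with $\Pr(\tilde b_j>t)=s_j(t)^\theta$. For these variables (4.3) holds with $\theta h_i$ and $\theta H$ in place of $h_i$ and $H$. Lemma 4.2 applies to almost every $\tilde b$, so

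$$\frac{9D}\sigma\ge\mathbb E\operatorname{Vol}_\lambda(\tilde b)=\sum_{|I|<n}\theta^{|I'|}\int_{G_I}g_I\exp\Big(\frac H{n+1}\Big)\ge\frac{\Sigma_1}{n+1}.$$

The last inequality uses $\theta^n\ge\exp(-1)$ and $\exp(t)\ge t\exp(1)$.

*Step 3: facets defined by activities.* If $j\notin I$ is an activity, then $G_{I\cup\{j\}}=G_I$ and $J_{I\cup\{j\}}\le\|\alpha_j\|J_I\le J_I$. Apply (4.3) to $I\cup\{j\}$ with $\varphi=\varphi_I$, and sum over $j$ using (4.2). These terms contribute at most $2\Sigma_1/\sigma$ to $\mathbb E\operatorname{Per}_\lambda(b)$.

*Step 4: facets defined by sign constraints.* If $j\notin I$ is a sign constraint, then $G_{I\cup\{j\}}$ is a facet of $G_I$. Again $J_{I\cup\{j\}}\le J_I$, since a projection does not increase volume. By (4.3) these terms contribute at most $\sum_{|I|<n}\int_{\partial G_I}g_I$.

The face $G_I$ is a regular simplex of some dimension $d$, $1\le d\le n$. Its centre $x_I$ has distance $1/\sqrt{d(d+1)}\ge1/(n+1)$ to each facet, and distance at most one to each point of $G_I$. The divergence theorem for the Lipschitz field $g_I(x)(x-x_I)$ gives

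$$\int_{\partial G_I}g_I\le(n+1)\int_{G_I}\big(n\,g_I+\|\nabla g_I\|\big).$$

Almost everywhere $\|\nabla g_I\|\le(1+2|I'|+2H)\,g_I/\sigma$, by (4.2) and the Lipschitz bounds on $\ln\varphi_I$ and $\ln h_i$. Since $|I'|<n$ and $\sigma\le1$, the sign constraints contribute at most $(n+1)(3n\Sigma_0+2\Sigma_1)/\sigma$.

Adding the two contributions gives

$$\mathbb E\operatorname{Per}_\lambda(b)\le\frac{(n+1)(5n+4)}\sigma\cdot\frac{9D}\sigma ,$$

which implies the lemma. □

**Theorem 4.1** *Under Assumptions 2.1–2.3 it holds with probability one that either $S_A^n$ is empty, or the path of the algorithm is well defined and ends in an exact solution of the perturbed problem $LSPP_k$. For every number of activities,*

$$\mathbb E\,\tau\le1+64\,\frac{(n+1)^2}{\sigma^2}\prod_{i=1}^r\Big(1+\frac{3\mu_i}\sigma\Big).$$

**Proof:** By Lemma 3.1 the first assertion holds, and $\tau\le1+X$ almost surely. Lemmas 4.1 and 4.3 give $\mathbb EX\le45\sqrt2\,(n+1)^2D/\sigma^2$, and $45\sqrt2<64$. □

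## 5 Complexity issues

Let $\mathcal B(\sigma)$ denote the bound (1.1). Combining Theorem 4.1 with Property 2.1 gives the following result.

**Corollary 5.1** *Let Assumptions 2.1–2.3 hold. Under the law of demand, $\mathbb E\,\tau\le1+64(n+1)^2\sigma^{-2}$. With $m$ consumers as in Property 2.1, $\mathbb E\,\tau\le1+64\cdot4^m(n+1)^2\sigma^{-m-2}$.*

In the model of Spielman and Teng every coefficient receives a Gaussian perturbation. A truncation due to Dadush and Huiberts [7] reduces this case to Theorem 4.1.

**Corollary 5.2** *Let $\|M\|\le1$, $\|\bar a^j\|\le1$ and $\sigma\le1$. In Assumption 2.3 take instead $\xi=\sigma\Pi g^0$ and $a^j=\bar a^j+\sigma g^j$, where $g^0,\dots,g^l$ are independent standard Gaussian vectors. Then*

$$\mathbb E\,\tau\le1+2\mathcal B(\sigma'),\qquad\sigma'=\frac\sigma{128(n+1)^{3/2}\ln(l+n+2)} .$$

**Proof:** Put $N=l+n+2$ and $t=8\sqrt{(n+1)\ln N}$. Let $\chi(s)=s^2/2$ for $s\le t$ and $\chi(s)=ts-t^2/2$ for $s>t$. On $\Re^d$, $d\le n$, consider

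$$\psi(u)=(2\pi)^{-d/2}\exp(-\chi(\|u\|)).$$

This function is $1/t$-regular. It is at least the standard Gaussian density, with equality for $\|u\|\le t$. For $s>t$ we have $\chi(s)\ge t^2/4+ts/4$, and

$$\int\exp(-t\|u\|/4)\,du\le(8\sqrt d/t)^d\le1.$$

So the integral of $\psi$ over $\|u\|>t$ is at most $\kappa:=\exp(-t^2/4)=N^{-16(n+1)}$.

The vectors $\Pi g^j$, $0\le j\le l$, and the numbers $\gamma_j=e^\top g^j/\sqrt{n+1}$, $1\le j\le l$, are independent and standard Gaussian. The probability that one of them has norm above $t$ is at most $(2l+1)\kappa$. Since $\tau\le N^n$ by Lemma 3.1, this event contributes at most one to $\mathbb E\,\tau$.

On the complementary event, condition on $\Pi g^1,\dots,\Pi g^l$ and divide every activity by $2t$. Then $\|\alpha_j\|\le1$, and the random part of $b_j$ is $-\sigma\gamma_j/(2t\sqrt{n+1})$. Replace the densities of $\Pi g^0,\gamma_1,\dots,\gamma_l$ by normalized versions of $\psi$. On this event the original joint density is at most $(1+\kappa)^{l+1}\le2$ times the new one. Under the new densities Assumption 2.3 holds with $\sigma/(2t^2\sqrt{n+1})=\sigma'$, so Theorem 4.1 applies. □

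The perturbation can also be made by the algorithm itself. This gives a result for arbitrary data, which applies in every iteration of the *SLSPP*, however $p^k$ was obtained.

**Corollary 5.3** *Let the fixed data $\bar z,\bar A$ satisfy Assumptions 2.1 and 2.2, let $S^n_{\bar A}\ne\emptyset$, and let $0<\varepsilon\le1$. Put $\sigma=\varepsilon/(6n+2\ln(4l+4))$. One linear program and an expected number of at most $2\mathcal B(\sigma)$ pivot steps suffice to find $p\in S^n$ with*

$$p^\top\bar a^j\le\varepsilon\ \text{ for all }j,\qquad(q-p)^\top\bar z^k(p)\le\varepsilon\ \text{ for all }q\in S^n_{\bar A}.$$

**Proof:** Give $\xi$ and the numbers $\zeta_j-\varepsilon/2$ Laplace densities. Then $\mathbb E\|\xi\|=n\sigma$ and $\Pr(\zeta_j\notin[0,\varepsilon])=\exp(-\varepsilon/(2\sigma))$. So with probability at least one half, $\sqrt2\|\xi\|\le\varepsilon$ and all $\zeta_j$ lie in $[0,\varepsilon]$.

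Draw until this happens, which at most doubles the bound on $\mathbb E\,\tau$, and solve the perturbed problem. Its polytope contains $S^n_{\bar A}$. Its solution satisfies $p^\top\bar a^j\le\zeta_j$ and $(q-p)^\top\bar z^k(p)\le(p-q)^\top\xi\le\varepsilon$. □

The exponent of $1/\sigma$ in Theorem 4.1 is at most $r+2$. We now show that its linear growth in $r$ cannot be avoided.

**Theorem 5.1** *Let $r\ge2$ and $n=3r-1$. There is a constant $\gamma_r>0$ such that for all sufficiently small $\sigma$ some economy satisfies Assumptions 2.1–2.3, with Laplace densities, and has the following properties. The map $M+M^\top$ has at most $r$ positive eigenvalues. With probability at least one half, $p^k\in S^n_A$ and the algorithm of [14] makes at least*

$$\gamma_r\big(\sigma\ln(1/\sigma)\big)^{-(r-1)/2}$$

*pivot steps.*

**Proof:** We use coordinates $s$, $u_1,\dots,u_r$, $v_1,\dots,v_{r-1}$ and $w_1,\dots,w_{r-1}$. Let $\delta>0$ be small and put $\eta=\delta^2/1000$. The functions

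$$g(t)=t^2,\qquad\tilde g(t)=t^2+\delta^2\cos(t/\delta)$$

have second derivatives between 1 and 3. Take their tangents at a uniform grid on $[-1,1]$ with $O(1/\delta)$ points and mesh at most $\sqrt\eta/2$. The slopes are at most 3 in absolute value. For $|t|\le1+\eta$, each function differs by at most $\eta$ from the maximum of its tangents.

The polytope is given by $|s|\le1$, $|u_i|\le1$, $v_i\le3$, $w_i\le3$, and

$$v_i\ge\ell(u_i),\qquad w_i\ge\tilde\ell(u_i)$$

for all chosen tangents $\ell$ of $g$ and $\tilde\ell$ of $\tilde g$. The starting point $x^0$ has $s=u_i=0$ and $v_i=w_i=2$. The affine function $f(x)=c+M(x-x^0)$ has the components

$$f_s=1,\qquad f_{u_1}=1-2s,\qquad f_{u_{i+1}}=w_i-v_i-\delta^2u_{i+1},\qquad f_{v_i}=f_{w_i}=-2\eta .$$

The form $x^\top Mx$ vanishes on the subspace $u=0$, which has codimension $r$. Hence there are at most $r$ positive eigenvalues.

Suppose that each right-hand side and each component of $c$ is perturbed by at most $\eta$, and that the conclusion of Lemma 3.1 holds. Then $x^0$ is an interior point. Along the path, $y=c+\lambda M(x-x^0)$ lies in the normal cone at $x$. Since $y_s>0$, the upper bound on $s$ is always binding. In particular the additional stopping rule of [14] never applies.

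Since $-3\eta\le y_{v_i}\le-\eta$, some tangent constraint of $v_i$ is binding. So $|v_i-g(u_i)|\le2\eta$, the upper bound on $v_i$ is not binding, and the multipliers of its tangent constraints add up to at most $3\eta$. The same holds for $w_i$ and $\tilde g$. The tangent constraints therefore contribute at most $18\eta$ in absolute value to $y_{u_i}$. It follows that $u_i$ is at its upper bound if $y_{u_i}>18\eta$, and at its lower bound if $y_{u_i}<-18\eta$.

Consider the part of the path after the last point with $\lambda=1/4$. As $|y_{u_1}-(1-2\lambda s)|\le\eta$, the coordinate $u_1$ goes from its upper bound to its lower bound on this part. We claim that throughout this part

$$|u_{i+1}-\cos(u_i/\delta)|\le\tfrac14,\qquad i=1,\dots,r-1. \tag{5.1}$$

If $u_{i+1}<\cos(u_i/\delta)-\frac14$, then

$$y_{u_{i+1}}\ge\tfrac14\big(\tfrac14\delta^2-4\eta\big)-\eta>18\eta .$$

This forces $u_{i+1}\ge1-\eta$, a contradiction. The other case is symmetric.

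Call a subpath a *sweep* of $u_i$ if $u_i$ goes on it from one end of $[-\frac12,\frac12]$ to the other. During a sweep, $u_i/\delta$ successively reaches at least $\lfloor1/(\pi\delta)\rfloor$ consecutive multiples of $\pi$. By (5.1), for small $\delta$ each sweep of $u_i$ thus contains at least $1/(4\delta)$ nonoverlapping sweeps of $u_{i+1}$. Hence the total variation of $u_r$ is at least $(4\delta)^{-(r-1)}$. By Lemma 3.1 one cell contributes at most 3 to it, so

$$\tau\ge\tfrac13(4\delta)^{-(r-1)} .$$

It remains to turn these data into an economy. Map $\Re^n$ to $V$ by a similarity that takes $[-4,4]^n$ into the interior of $\Delta$. Rescale $f$ and the constraints so that Assumption 2.2 holds. All scale factors can be chosen to depend on $r$ only. An inequality $\alpha^\top x\le\beta$ corresponds to the activity $\alpha-\beta e$. On $S^n$ put

$$\bar z(p)=f(\Pi p)-\big(p^\top f(\Pi p)\big)e,$$

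and extend this function by homogeneity.

There are $O(r/\delta)$ activities. Take $\delta^2=C_r\sigma\ln(1/\sigma)$ with $C_r$ sufficiently large. By the exponential tails of the Laplace densities, with probability at least one half all perturbations are at most $\eta$ in the original units. This proves the theorem. □

## 6 Conclusions

Kremers and Talman [14] show that their algorithm needs finitely many steps for each nondegenerate linear problem, and that the size of its pivot system is independent of the number of activities. By Theorem 4.1, after a perturbation as in Assumption 2.3 the expected number of steps also has a bound independent of the number of activities. The work per step still grows with that number, because every activity enters the ratio test. Nondegeneracy and simplicity of the polytope hold with probability one and need not be assumed.

For bounded $r$ the bound is polynomial, although such problems are hard in the worst case. With $l=0$, $LSPP_k$ is the problem of finding a symmetric equilibrium of a symmetric bimatrix game. Mehta [17] proves this PPAD-hard for games of rank six, for which $r\le6$. Similar parameters govern the approximation schemes of Vavasis [20] for indefinite quadratic programming and of Kannan and Theobald [11] for games of fixed rank. Those schemes search a grid in the exceptional directions. The pivoting algorithm makes no use of these directions and solves the perturbed problem exactly.

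Several ideas in the proof come from earlier work.

- Counting pivot steps by integrals over the walls between complementary cells goes back to Smale [18].
- Perturbing right-hand sides so that faces are not too small on average is an idea of Kelner and Spielman [13], see also [3]. Densities with Lipschitz logarithm are used in [7].
- For $r=0$, the change of variables in Lemma 4.2 is Minty's parametrization of a monotone graph, which Alberti and Ambrosio [1] use to bound the variation of monotone maps.
- Step 2 of Lemma 4.3 is a continuous version of the sampling argument of Clarkson and Shor [6].

The results have three limitations. Theorem 4.1 requires $p^k$ to be independent of the perturbation, so later iterations are covered only when they are perturbed afresh, as in Corollary 5.3. We do not prove that the sequence $\{p^k\}$ converges. Finally, the best exponent of $1/\sigma$ is located only between $(r-1)/2$ and $r+2$.

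## Appendix

**Lemma A.1** *Let $K$ and $Q$ be real $d\times d$ matrices, with $Q$ symmetric and $x^\top Kx\ge x^\top Qx\ge0$ for all $x$. Then for every $\sigma>0$,*

$$\nu(K-2Q)\le3\nu(K)\le\frac3\sigma\,|\det(K+\sigma\,\mathrm{Id})| .$$

**Proof:** For the first inequality we may assume that $K$ and $K-2Q$ are invertible. The general case follows by replacing $K$ with $K+t\,\mathrm{Id}$ and letting $t\downarrow0$.

Write $Q=UU^\top$ and $G=K^{-1}$. The hypothesis with $x=Gy$ gives

$$\|U^\top Gy\|^2\le y^\top Gy\quad\text{for all }y. \tag{A.1}$$

Hence $\|U^\top G\|^2\le\|G\|$. The same argument for $K^\top$ gives $\|GU\|^2\le\|G\|$.

Let $Y=\mathrm{Id}-2U^\top GU$. By (A.1) with $y=Uu$,

$$\|Yu\|^2=\|u\|^2-4u^\top U^\top GUu+4\|U^\top GUu\|^2\le\|u\|^2 .$$

So all singular values of $Y$ are at most one. Therefore $|\det Y|\le1$ and $\|\operatorname{adj}Y\|\le1$.

The matrix determinant lemma and the Woodbury identity give

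$$\det(K-2Q)=\det K\det Y,\qquad(K-2Q)^{-1}=G+2GUY^{-1}U^\top G .$$

Multiplying these two expressions,

$$\operatorname{adj}(K-2Q)=\det K\,\big((\det Y)G+2GU(\operatorname{adj}Y)U^\top G\big).$$

The norm of the right-hand side is at most $3|\det K|\,\|G\|=3\nu(K)$.

For the second inequality, $K+K^\top$ is positive semidefinite, so

$$(K+\sigma\,\mathrm{Id})^\top(K+\sigma\,\mathrm{Id})\succeq K^\top K+\sigma^2\,\mathrm{Id}.$$

If $\omega_1\ge\dots\ge\omega_d$ are the singular values of $K$, it follows that

$$|\det(K+\sigma\,\mathrm{Id})|\ge\prod_{i=1}^d(\omega_i^2+\sigma^2)^{1/2}\ge\sigma\,\omega_1\cdots\omega_{d-1}=\sigma\,\nu(K).\qquad\square$$
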